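# Correcting noisy output of Markov chains with variable memory length: how much harm can it do?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learned model of text is commonly used to remove noise: the corrupted string is replaced by the output of the most probable state sequence. This can introduce more errors than it repairs. We determine the worst possible ratio between the error rate after correction and the noise rate $\nu$. Over an alphabet of size $m$, as $\nu\to0$, the ratio is $(1+o(1))z/\ln z$ with $z=\ln(m/\nu)$, even when the machine and the noise are known exactly. A binary probabilistic automaton with four states already reaches this order.

Probabilistic finite suffix automata are much safer. With $n$ states, their worst ratio over all noise rates is $(1+o(1))z/\ln z$ with $z=\ln(m\ln n)$. For a fixed alphabet this is asymptotic to $\ln\ln n/\ln\ln\ln n$. Both upper bounds extend to general memoryless channels and to learned hypotheses. Finally, as a function of the memory length, the worst ratio is a staircase with values $2,3,4,\dots$ and steps at $\nu^{-1/2},\nu^{-2/3},\dots$

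## 1 Introduction

One reason to learn a model of a data sequence is to clean up corrupted data. Angluin and Csűrös [3] showed how to learn the probabilistic finite suffix automata (PFSA) of Ron, Singer and Tishby [11] from noisy samples. They then corrected a chapter of *Alice in Wonderland* by computing the most probable state sequence, that is, the Viterbi path [7]. Their theorems bound the relative entropy of the hypothesis but do not address the corrected text, in which some intact letters have been damaged.

In this paper we ask how much worse the corrected text can be than the corrupted one. Leaving the text alone gives error rate $\nu$. Choosing the most probable letter at each position [4] gives at most $\nu$. Sampling a string from the posterior gives at most $2\nu$ by the triangle inequality, a factor familiar from nearest neighbor classification [5]. We show that no constant factor holds for the most probable path, and we find the exact growth of the worst case.

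The most probable path is well known to be atypical, since one heavy path can beat many light ones of larger total probability. Lember and Koloydenko [9] survey this effect and its remedies. For binary first-order chains, Alajaji *et al.* [1] give conditions under which the path simply copies the observation, and Allahverdyan and Galstyan [2] observe in simulations that its error rate can cross the noise rate. The closest work is that of Kuljus and Lember [8]. They bound from below the posterior probability that the path is right at a given position, and show that this probability can be arbitrarily small on particular observations. Their bounds depend on the individual model and do not compare the error rate with the noise rate. We know of no earlier worst-case bounds on that ratio.

Section 2 fixes the framework. Section 3 treats arbitrary automata. Section 4 contains the main result, on the number of states of a PFSA, followed by the dependence on memory length. Section 5 shows that underestimating the noise rate on purpose restores a constant factor.

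## 2 Automata and correction

### 2.1 Machines and noise

We use the model of [3]. The alphabet $\Sigma$ has size $m\ge2$, and all logarithms are natural.

**Definition 2.1** *A probabilistic finite automaton (PFA) has a finite state set $Q$, an initial distribution $\pi$, next symbol probabilities $\gamma(q,a)$, and a transition function $\tau:Q\times\Sigma\to Q$. It is an $\ell$-PFSA, where $\ell\ge1$, if $Q$ is a suffix-free subset of $\Sigma^{\le\ell}$ and $\tau(q,a)$ is always a suffix of $qa$.*

Let $\mu_q(x)$ be the probability of emitting the prefix $x$ from state $q$. For a machine $H$ put $\mu_H=\sum_q\pi(q)\mu_q$.

In an $\ell$-PFSA, the state reached from $q$ on a string $v$ is a suffix of $qv$. Hence *a string with a suffix $c\in Q$ leads from every state to $c$, and every string of length at least $\ell$ has such a suffix.*

A source $M$ emits $X=X_1\cdots X_T$ with law $\mu_M$. A memoryless channel with noise matrix $[\nu_{ab}]$ turns $X$ into $Y$. We write $\mathbf N(x,y)=\prod_i\nu_{x_iy_i}$ and assume $\nu_{aa}\ge1-\nu$ for all $a$, where $0<\nu<1$. Position $i$ is *corrupted* if $X_i\ne Y_i$.

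The *symmetric channel* has $\nu_{ab}=\nu/(m-1)$ for $a\ne b$. In that case, with $d$ the Hamming distance,
$$\mathbf N(x,y)=(1-\nu)^T\rho^{d(x,y)},\qquad \rho=\frac{\nu}{(m-1)(1-\nu)}.$$

Let $D_T$ be the relative entropy of $\mu_M$ with respect to $\mu_H$ on $\Sigma^T$. The hypothesis $H$ is *$\epsilon$-good* for $M$ if $D_T\le\epsilon T$ for all $T$.

### 2.2 How good is a correction?

**Definition 2.2** *Given a PFA $H$, let $w(q,x,y)=\pi(q)\mu_q(x)\mathbf N(x,y)$. The correction $(\hat q,\hat X)$ maximizes $w(\cdot,\cdot,Y)$, with ties broken by a fixed rule. Its amplification is*
$$A(M,H)=\limsup_{T\to\infty}\frac{\mathbb E\,d(X,\hat X)}{\nu T}.$$

We abbreviate $A(M,M)$ to $A(M)$. All results hold for every tie-breaking rule. Sections 3.1 and 4.1 allow any noise matrix, and elsewhere the channel is symmetric. Our examples have a fixed starting state, so their correction maximizes the *score* $\mu_M(x)\rho^{d(x,Y)}$.

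We denote Shannon entropy by $h$ and use its standard properties [6]. Suppose that $Z$ determines $Y_i$ and some weights $c(a)\ge0$. Code $X_i$ with the distribution proportional to $1$ at $Y_i$ and to $c(a)$ at each $a\ne Y_i$. Since $\ln(1+x)\le x$, this gives
$$h(X_i\mid Z)\le\mathbb E\Big[\mathrm I_{\{X_i\ne Y_i\}}\ln\frac1{c(X_i)}\Big]+\mathbb E\sum_{a\ne Y_i}c(a).\tag{1}$$
The choice $c(a)=\nu/m$ yields
$$h(X\mid Y)\le\nu T\ln(em/\nu).\tag{2}$$

**Notation — summary**

- $n$: the number of states of $H$
- $p^*(y)$: the true probability of the noisy string $y$
- $V(y)=\max_{q,x}w(q,x,y)$
- $\Phi_T=\mathbb E\ln\big(p^*(Y)/V(Y)\big)$
- $\kappa(z)$, for $z>0$: the root $K>1$ of $K\ln K-K+1=z$, so that $\kappa(z)\sim z/\ln z$ as $z\to\infty$

## 3 Correction with arbitrary automata

### 3.1 Upper bound

The quantity $\Phi_T$ measures how small a share of the posterior the best path holds. The path can stray far from $Y$ only if that share is small.

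**Lemma 3.1** *If $\limsup_T\Phi_T/(\nu T)\le z$, where $z>0$, then $A(M,H)\le1+\kappa(z)$.*

**Theorem 3.1** *If the PFA $H$ is $\epsilon$-good for an arbitrary source $M$, then*
$$A(M,H)\le1+\kappa\big(\ln(em/\nu)+\epsilon/\nu\big).$$

PROOF OF THEOREM 3.1. We have $V(Y)\ge\mu_H(X)\mathbf N(X,Y)/n$, so $\Phi_T\le\ln n+h(X\mid Y)+D_T$. Apply (2) and Lemma 3.1. ∎

PROOF OF LEMMA 3.1. For $K\ge1$,
$$\mathbb E\Big[\frac{w(\hat q,\hat X,Y)}{p^*(Y)}K^{d(\hat X,Y)}\Big]\le\sum_{q,x,y}w(q,x,y)K^{d(x,y)}\le e^{(K-1)\nu T}.\tag{3}$$
Jensen's inequality gives $\mathbb E\,d(\hat X,Y)\ln K\le\Phi_T+(K-1)\nu T$. With $K=\kappa(z)$ we get $\limsup_T\mathbb E\,d(\hat X,Y)/(\nu T)\le K$. Now add $\mathbb E\,d(X,Y)\le\nu T$. ∎

### 3.2 Checksums and decoys

A checksum detects an error without locating it, which splits the posterior among many paths. A rarely used decoy at distance $k$ can then beat each of those paths. We obtain decoys from the usual random construction of covering codes.

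**Lemma 3.2** *Consider a sequence of noise rates $\nu$ and positive integers $m$, $b=r^2$, $k$ and $s<m$, along which*
$$b\nu\to0,\qquad \frac kb\to0,\qquad\frac{s-1}m\to0,\qquad G:=s\nu^{k-1}\binom bk\to\infty.$$
*Put $\ell=(r+1)^2+1$. There are $\ell$-PFSA $M$ with $m^\ell$ states such that $A(M)\ge(1-o(1))(k+1)$.*

(The proof is in the Appendix.)

**Lemma 3.3** *Suppose that $b$ is a square and*
$$z\to\infty,\qquad b\nu\sqrt{\ln z}\to1,\qquad \frac z{b\ln z}\to0,\qquad\ln(mb)\ge z-3\ln z.$$
*Then Lemma 3.2 applies with $k=\lfloor z/\ln z\rfloor$ and $s=\lceil m/z\rceil$.*

**Theorem 3.2** *Let $\nu\to0$ and $z=\ln(m/\nu)$. Uniformly in $2\le m\le e^{1/\nu}$, the supremum of $A(M)$ over all PFA is $(1+o(1))z/\ln z$. The same holds for the supremum over all PFSA.*

PROOF OF THEOREM 3.2. The upper bound is Theorem 3.1. For the lower bound, let $b$ be the largest square not exceeding $1/(\nu\sqrt{\ln z})$. Since $\nu z\le2$, the conditions of Lemma 3.3 hold. ∎

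PROOF OF LEMMA 3.3. Only $G\to\infty$ needs checking. Once $b\nu\le1$ we have $G\ge(mb/z)(b\nu/k)^k$. Therefore
$$\ln G\ge z-4\ln z-\frac z{\ln z}\Big(\ln z-\tfrac12\ln\ln z+o(1)\Big)\to\infty.\qquad∎$$

### 3.3 Four states are enough

**Theorem 3.3** *As $\nu\to0$, there are binary PFA $M$ with four states and*
$$A(M)=\Omega\Big(\frac{\ln(1/\nu)}{\ln\ln(1/\nu)}\Big).$$

PROOF. Put $L=\ln(1/\nu)$, $K=L/(10\ln L)$ and $\beta=K\nu$. The machine alternates uniform data bits with flag bits. Let $p_j$ be the parity of the first $j$ data bits. If $p_j=0$, the $j$-th flag is 1 with probability $\beta$. If $p_j=1$, it is 0. This takes four states. The $p_j$ are independent and uniform, so the flags are independent with mean $\beta/2$.

Let $T=2J$. Suppose that $Y$ has $U$ ones in flag positions, and that $\hat X$ differs from $Y$ in $F$ data positions. For small $\nu$ we have $\rho\le\beta$, so the score of $\hat X$ is at most $2^{-J}\rho^F\beta^U$. Keeping the data of $Y$ and clearing all flags gives a score of at least $2^{-J}\rho^U(1-\beta)^J$. Hence
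$$F\ln(1/\rho)\le U\ln K-J\ln(1-\beta).$$
Since $\mathbb EU\le J\nu(K/2+1)$ and $K\ln K\le L/10$, we obtain $\mathbb EF\le(0.05+o(1))J\nu$.

Cut the string into windows of $3\lfloor1/(3\nu)\rfloor$ pairs. Call a window *exposed* if exactly one of its data bits is corrupted, that bit lies in the middle third, and $X$ has at least $K/12$ flags equal to 1 in each outer third. The probability of this tends to $1/(3e)>0.12$. Thus, on average, at least $(0.07-o(1))J\nu$ exposed windows have their data bits copied from $Y$ to $\hat X$.

In such a window, the parities of $X$ and $\hat X$ disagree throughout one outer third. Every flag of $X$ equal to 1 in that third is 0 in $\hat X$. Therefore $A(M)\ge(0.07-o(1))K/24$. ∎

## 4 Correction with suffix automata

### 4.1 Upper bound in the number of states

The machine of Theorem 3.3 remembers a parity across many random bits. A PFSA may also remember for a long time, but on average its context contains at most $\ln n$ nats of randomness. This limits the number of places where an error can hide.

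Let $H$ be an $\ell$-PFSA that is $\epsilon$-good for an arbitrary source $M$, where $(\ell+1)\epsilon\le\nu$. Put $B=1+\ln n$.

Given $X$, draw a starting state $q_0$ with probability $\pi(q_0)\mu_{q_0}(X)/\mu_H(X)$, independently of the noise. The relative entropy between this law of $(q_0,X)$ and its law under $H$ is still $D_T$. We write $\mathbb E_H$ for expectation under the latter, and $\mathcal F_i$ for $(q_0,X_1,\dots,X_i)$.

Let $q_i$ be the state after $i$ symbols, and put $\gamma_i=\gamma(q_{i-1},\cdot)$ and $u_i=1-\gamma_i(X_i)$. For $x\in\Sigma^T$, let $t_i(x)$ be the least $t\in[i,T]$ such that $x_{i+1}\cdots x_t$ has a suffix in $Q$, or $T$ if there is none. Thus $t_i(x)\le i+\ell$.

**Lemma 4.1** *For $i$ in a subset of $[1,T]$, let $\xi_i\ge0$ be determined by $\mathcal F_{\min(i+\ell,T)}$.*

1. *If $\mathbb E_H[e^{\xi_i}\mid\mathcal F_{i-1}]\le e^\alpha$ for all $i$, then $\sum_i\mathbb E\xi_i\le(\alpha+\nu)T$.*
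2. *If $\xi_i\le1$ and $\mathbb E_H[\xi_i\mid\mathcal F_{i-1}]\le\nu$ for all $i$, then $\sum_i\mathbb E\xi_i\le3\nu T$.*

**Lemma 4.2** *For all large $T$, $\ \mathbb E\sum_iu_i\,(t_i(X)-i)\le BT$.*

(Both proofs are in the Appendix.)

**Theorem 4.1** *Let $H$ be an $\ell$-PFSA with $n$ states that is $\nu/(\ell+1)$-good for $M$. For every noise matrix with diagonal entries at least $1-\nu$,*
$$A(M,H)\le1+\kappa\big(\ln m+\ln(1+\ln n)+12\big).$$

PROOF. We bound $\Phi_T$ through the identity
$$\Phi_T=h(q_0,X\mid Y)+D_T-\mathbb E\ln\frac{V(Y)}{w(q_0,X,Y)}.\tag{4}$$
The entropy can be of order $\nu T\ln(1/\nu)$. We will code $X$ so that most of the code length cancels against the last term.

*The code.* Define
$$W_i(a)=\nu_{aY_i}\,\mu_{q_{i-1}}\big(aY_{i+1}\cdots Y_{t_i(Y)}\big),$$
$$R_i(a)=\min\Big(1,\frac{W_i(a)}{W_i(Y_i)}\Big),\qquad S_i(a)=\min\Big(1,\frac{B\nu_{aY_i}}{\gamma_i(Y_i)}\Big),$$
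where a fraction with denominator zero is read as $+\infty$. The weights
$$c_i(a)=\gamma_i(a)\big(R_i(a)+S_i(a)\big)/B$$
are determined by $\mathcal F_{i-1}$ and $Y$. By the chain rule and (1),
$$h(q_0,X\mid Y)\le\ln n+\mathbb E\sum_{i\text{ corrupted}}\ln\frac1{c_i(X_i)}+\mathbb E\sum_i\sum_{a\ne Y_i}c_i(a).\tag{5}$$

*A path at least as heavy as the true one.* Call $i$ *clear* if no position in $(i,t_i(X)]$ is corrupted. In that case $t_i(Y)=t_i(X)$. Given $(q_0,X)$, whether $i$ is clear is independent of $Y_i$, and
$$\mathbb P\{i\text{ is not clear}\mid q_0,X\}\le\nu\,(t_i(X)-i).\tag{6}$$

The intervals $[i,t_i(X)]$ of the clear corrupted positions are disjoint. Replacing $X_i$ by $Y_i$ at such a position multiplies $w(q_0,X,Y)$ by $W_i(Y_i)/W_i(X_i)$, because by time $t_i(X)$ either the state is restored or the string ends. For the same reason, the factors of different replacements multiply. Making exactly the profitable replacements shows that
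$$\ln\frac{V(Y)}{w(q_0,X,Y)}\ge\sum_{i\text{ clear, corrupted}}\ln\frac1{R_i(X_i)}.\tag{7}$$

*The first sum in (5).* At a corrupted position,
$$\ln\frac1{c_i(X_i)}\le\ln\frac B{\gamma_i(X_i)}+\begin{cases}\ln(1/R_i(X_i))&\text{if $i$ is clear,}\\ \ln(1/S_i(X_i))&\text{otherwise.}\end{cases}$$
Since $\mathbb E_H[1/\gamma_i(X_i)\mid\mathcal F_{i-1}]\le m$, Lemma 4.1 bounds the expected total of the first terms by $\nu T(\ln(mB)+1)$. The terms with $R_i$ are cancelled in (4) by (7).

For the remaining terms, use $\ln(1/S_i(X_i))\le\gamma_i(Y_i)/(B\nu_{X_iY_i})$. Summing this over the values $Y_i\ne X_i$, weighted by their probabilities, gives at most $u_i/B$. By (6) and Lemma 4.2, these terms contribute at most $\nu T$.

*The second sum in (5).* We split it into four parts.

(a) At a corrupted position $\sum_ac_i(a)\le2$. The total is at most $2\nu T$.

(b) At an uncorrupted position, the terms with $S_i$ add up to at most
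$$\xi_i=\min\Big(1,\sum_{a\ne X_i}\frac{\gamma_i(a)\nu_{aX_i}}{\gamma_i(X_i)}\Big).$$
Here $\mathbb E_H[\xi_i\mid\mathcal F_{i-1}]\le\sum_a\gamma_i(a)(1-\nu_{aa})\le\nu$. By Lemma 4.1 the total is at most $3\nu T$.

(c) At an uncorrupted position that is not clear, the terms with $R_i$ add up to at most $u_i/B$. By (6) and Lemma 4.2 the total is at most $\nu T$.

(d) Given $(q_0,X)$, position $i$ is clear and uncorrupted with probability at most $\nu_{X_iX_i}$. Write $v=X_{i+1}\cdots X_{t_i(X)}$. The conditional expected contribution of the terms with $R_i$ in this case is at most
$$\xi_i'=\min\Big(1,\sum_{a\ne X_i}\frac{\nu_{aX_i}\,\mu_{q_{i-1}}(av)}{\mu_{q_{i-1}}(X_iv)}\Big).$$
The string $v$ ranges over a fixed prefix-free set, so $\sum_v\mu_{q_{i-1}}(av)\le\gamma_i(a)$. Hence $\mathbb E_H[\xi_i'\mid\mathcal F_{i-1}]\le\nu$, and the total is at most $3\nu T$.

Adding these bounds and $D_T\le\nu T$ gives $\Phi_T\le\ln n+\nu T(\ln(mB)+12)$ for large $T$. Lemma 3.1 completes the proof. ∎

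REMARK. For $H=M$ there is no condition on $\ell$, and the bound does not involve $\nu$. No mixing assumption or lower bound on the next symbol probabilities is used. □

### 4.2 Matching lower bound

Large alphabets need a second example, in which a single typo makes the corrector insert a long word.

**Lemma 4.3** *As $m\to\infty$, there are noise rates and 1-PFSA $M$ with $m$ states such that $A(M)\ge(1-o(1))\ln m/\ln\ln m$.*

(The proof is in the Appendix.)

**Theorem 4.2** *Let $n\to\infty$. Uniformly in $2\le m\le n$, the supremum of $A(M)$ over all noise rates and all PFSA with at most $n$ states is*
$$(1+o(1))\,\frac{\ln(m\ln n)}{\ln\ln(m\ln n)}.$$

PROOF. Theorem 4.1 gives the upper bound. Put $z=\ln(m\ln n)$. If $\ln n\le(\ln m)^3$, then $z\sim\ln m$, and Lemma 4.3 gives the lower bound.

Otherwise take the largest $b=r^2$ with $m^{(r+1)^2+1}\le n$, and put $\nu=1/(b\sqrt{\ln z})$. Then
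$$b\sim\frac{\ln n}{\ln m}\ge(\ln n)^{2/3},\qquad z=O\big((\ln n)^{1/3}\big),\qquad\ln(mb)=z-\ln\ln m-o(1).$$
So Lemma 3.3 applies. ∎

### 4.3 Dependence on the memory length

Here $H=M$. Divide the positions where $\hat X$ differs from $X$ into *bursts*, the maximal groups in which successive members are at most $\ell$ apart. A burst has *type* $(j,f)$ if it consists of $j$ corrupted and $f$ uncorrupted positions. Bursts play the role of the error events in the classical analysis of the Viterbi algorithm [7].

**Lemma 4.4** *Fix $m$ and $k\ge1$, and let $\nu^k\ell^{k+1}\to0$. The expected total size of the bursts of types other than $(0,1),(1,0),(1,1),\dots,(1,k)$ is at most $o(1)\cdot\nu(T+n\ell)$, uniformly in $T$ and in the $\ell$-PFSA.*

(The proof is in the Appendix.)

**Theorem 4.3** *Fix $m$ and an integer $k\ge1$. Let $\nu\to0$ and $\ell=\ell(\nu)$, and let $A^*$ be the supremum of $A(M)$ over all $\ell$-PFSA.*

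1. *If $\nu^k\ell^{k+1}\to0$, then $A^*\le k+1+o(1)$.*
2. *If $\nu^{k-1}\ell^k\to\infty$, then $A^*\ge k+1-o(1)$.*

*In particular, $A^*\to k+1$ when $\nu^{-(k-1)/k}\ll\ell\ll\nu^{-k/(k+1)}$.*

PROOF. For part 2, use Lemma 3.2 with $s=1$ and the largest $r$ such that $(r+1)^2+1\le\min(\ell,\nu^{-1+1/(2k)})$.

For part 1, let $S$ be a burst, and let $X^S$ be $X$ with the symbols of $\hat X$ substituted on $S$. Suppose that $\min S>\ell$. The true and the optimal paths are in the same state just before $S$. They are again in the same state $\ell$ steps after $S$, unless the string has ended. Exchanging these segments preserves the product of the two weights, and it cannot increase the optimal weight. Therefore
$$w(q_0,X^S,Y)\ge w(q_0,X,Y).\tag{8}$$
If $\min S\le\ell$, exchanging the initial segments gives (8) with $\hat q$ in place of $q_0$ on the left.

Call a corrupted position $i$ *repaired* if $\hat X_i=X_i$. Fix $i>\ell$. On the outcomes where $\{i\}$ is a burst of type $(0,1)$, consider the map $(q_0,X,Y)\mapsto(q_0,X^{\{i\}},Y)$. It is injective because $X_i=Y_i$. By (8) it does not decrease probability, and in its image position $i$ is repaired. So the expected number of bursts of type $(0,1)$ is at most $\ell$ plus the expected number of repaired positions.

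A burst of type $(1,f)$ with $f\le k$ has size at most $k+1$ and contains an unrepaired corrupted position. Thus the types listed in Lemma 4.4 have expected total size at most $(k+1)\nu T+\ell$, and the lemma bounds the rest. ∎

REMARK. Every fixed PFSA therefore has $\limsup_{\nu\to0}A(M)\le2$. □

## 5 Correction when the noise rate is underestimated

Suppose that the corrector uses a rate $\tilde\nu$ with $0<\tilde\nu<\nu$. This resembles the practice in speech recognition of weighting the language model against the acoustic evidence [10].

**Theorem 5.1** *If the PFA $H$ is $\epsilon$-good for $M$, the amplification of this corrector is at most*
$$2+\frac{\ln(em/\nu)+\epsilon/\nu}{\ln(\nu/\tilde\nu)}.$$
*In particular, it is at most $3+\epsilon/\nu$ when $\tilde\nu=\nu^2/(em)$.*

PROOF. Let $\tilde\rho$ correspond to $\tilde\nu$, and keep $w$ defined by the true channel. Optimality gives
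$$w(\hat q,\hat X,Y)\ge\frac1n\,\mu_H(X)\mathbf N(X,Y)\,(\rho/\tilde\rho)^{d(\hat X,Y)-d(X,Y)}.$$
Inequality (3) holds for any path that is a function of $Y$. Using it with $K=1$, together with Jensen's inequality,
$$\big(\mathbb E\,d(\hat X,Y)-\nu T\big)\ln(\rho/\tilde\rho)\le\ln n+h(X\mid Y)+D_T.$$
Conclude with (2), the bound $\rho/\tilde\rho\ge\nu/\tilde\nu$, and the triangle inequality. ∎

## 6 Conclusion

In the worst case, correction by the most probable path multiplies the number of errors by a factor asymptotic to

- $\ln(m/\nu)/\ln\ln(m/\nu)$ for unrestricted automata,
- $\ln(m\ln n)/\ln\ln(m\ln n)$ for suffix automata with $n$ states,
- $k+1$ for a fixed alphabet and memory lengths well between $\nu^{-(k-1)/k}$ and $\nu^{-k/(k+1)}$.

Several questions remain open.

- What is the exact worst case at a fixed noise rate and alphabet size, such as those of the experiment in [3]?
- Our extremal machines have forbidden transitions. How much does a fixed lower bound on the next symbol probabilities help?
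- Does Theorem 4.1 have an analogue for insertions and deletions?

## Appendix — proofs of the technical lemmas

PROOF OF LEMMA 3.2. Identify $\Sigma$ with $\mathbb Z_m$. Let $C$ consist of the $sm^{b-1}$ strings in $\Sigma^b$ whose sum lies in $\{0,\dots,s-1\}$. Choose $g\to\infty$ so slowly that $4g^2<G$ and $gk/b\to0$.

*The decoys.* Let $v_j$ be the number of strings within distance $j$ of a given string. Then
$$v_k\ge\binom bk(m-1)^k,\qquad \frac{v_{k-1}}{v_k}\le\frac k{b-k+1}.$$
Draw $\lceil gm^b/v_k\rceil\le2gm^b/v_k$ independent uniform strings, and let $\Delta$ be the resulting set. For each $y$,
$$\mathbb P\{d(y,\Delta)>k\}\le e^{-g},\qquad\mathbb P\{d(y,\Delta)<k\}\le\frac{2gk}{b-k+1}.$$
We can therefore fix $\Delta$ so that a $1-o(1)$ fraction of the strings $y\notin C$ have $d(y,\Delta)=k$. Call those strings *trapped*.

Let $P$ draw uniformly from $C$ with probability $1-1/g$, and uniformly from $\Delta$ otherwise. For a trapped $y$, compare the scores $P(x)\rho^{d(x,y)}$. A nearest decoy scores at least $\rho^kv_k/(2g^2m^b)$. A string outside $\Delta$ scores at most $\rho/(sm^{b-1})$. Since $\rho\ge\nu/(m-1)$, the first bound divided by the second is at least $G/(4g^2)>1$. So every maximizer lies in $\Delta$, at some distance $d\ge k$ from $y$.

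*Errors in one block.* For each $y\notin C$ and each position $i$, exactly $s$ members of $C$ differ from $y$ only at $i$. Consider the event that the block is drawn from the first component of $P$, has exactly one corrupted position, and becomes trapped. Its probability is
$$(1-o(1))\,b\nu(1-\nu)^{b-1}\frac{m-s}{m-1}=(1-o(1))\,b\nu.$$
Given this event and $y$, the corrupted position is uniform. The maximizer has $d+1$ errors if it agrees with $y$ at that position, and at least $d-1$ errors otherwise. Its expected number of errors is thus at least $d+1-2d/b\ge(k+1)(1-2/b)$.

*The automaton.* Split a block into $r$ pieces of length $r$ and write it as the *frame*
$$1^{r+1}\,0\,x^{(1)}\,0\,x^{(2)}\,0\cdots x^{(r)}\,0,$$
which has length $\ell$. Take $Q=\Sigma^\ell$ with starting state $0^\ell$. In a state $q$, find the longest suffix $u$ of $q$ that is a proper prefix of a frame of positive probability. Emit the next symbol according to the law of a random frame given its prefix $u$.

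Frames end in 0 and contain $1^{r+1}$ only at their beginning, so $u$ is always the part of the current frame emitted so far. The machine therefore emits independent frames. Scores factor over frames, so the correction chooses a maximizer in each complete frame. By independence, conditioning on the other frames of $Y$ does not affect the preceding calculation. Since $b/\ell\to1$, the lemma follows. ∎

PROOF OF LEMMA 4.1. Let $\delta_j\ge0$ be the conditional relative entropy of $X_j$ given $\mathcal F_{j-1}$ between the true law and the law under $H$, with $\delta_j=0$ for $j>T$. The chain rule gives $\sum_j\delta_j\le D_T$.

Apply the standard inequality $\mathbb E_P\xi\le\ln\mathbb E_{P'}e^\xi+D[P\|P']$ conditionally on $\mathcal F_{i-1}$. It gives $\mathbb E\xi_i\le\alpha+\delta_i+\dots+\delta_{i+\ell}$. Summing proves part 1, because $(\ell+1)D_T\le\nu T$. For part 2, use $e^\xi\le1+2\xi$ on $[0,1]$ and take $\alpha=2\nu$. ∎

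PROOF OF LEMMA 4.2. If $i\le j<t_i(X)$, then $X_{i+1}\cdots X_j$ has no suffix in $Q$. For $j\ge\ell$ this forces $i>j-|q_j|$. Since $u_i\le\min(1,\ln(1/\gamma_i(X_i)))$,
$$\sum_iu_i(t_i(X)-i)\le\ell^2+\sum_{j=\ell}^TI_j,\qquad I_j=\sum_{j-|q_j|<i\le j}\ln\frac1{\gamma_i(X_i)}.$$
Now
$$e^{I_j}=\sum_{c\in Q}\frac{\mathrm I_{\{X_1\cdots X_j\text{ ends in }c\}}}{\mu_{q_{j-|c|}}(c)},$$
where terms with a zero indicator are omitted. Under $H$, each term has conditional expectation at most 1 given $\mathcal F_{j-|c|}$, and hence also given $\mathcal F_{j-\ell}$. Apply Lemma 4.1 with $\xi_{j-\ell+1}=I_j$ and $\alpha=\ln n$. The expectation in the statement is then at most $\ell^2+(\ln n+\nu)T$, which is at most $BT$ for large $T$. ∎

PROOF OF LEMMA 4.3. Put $z=\ln m$ and $g=\lfloor(\ln z)^{1/3}\rfloor$. Let $k$ be the largest multiple of $g$ not exceeding $z/\ln z$. Put $\nu=1/(gk)$ and $s=\lfloor(m-k)/g\rfloor$, so that $s\ge m/(2g)$ for large $m$. Choose disjoint classes $\Sigma_1,\dots,\Sigma_g$ of $s$ letters each, and $k$ further *special* letters.

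The machine concatenates independent words. With probability $k^{-2}$ it emits the special word, which lists the special letters in a fixed order. Otherwise it emits a uniform member of $\Sigma_1\times\dots\times\Sigma_g$. The last letter determines the law of the next one, so this is a 1-PFSA with $m$ states. All word boundaries lie at multiples of $g$.

Call $i\in(4k,T-4k]$ *exposed* if $X$ has no special letter within distance $4k$ of $i$, no other position in that range is corrupted, and $Y_i$ lies outside the class of $X_i$. This has probability $(1-o(1))\nu$.

For an exposed $i$, take an interval of $k$ positions that contains $i$ and begins just after a multiple of $g$. Suppose that $\hat X$ has no special letter there. Then it consists of ordinary words there, it differs from $Y$ at $i$, and the interval contributes a factor of at most $s^{-k}\rho$ to its score. The special word would contribute at least $k^{-2}\rho^k$. Since $\rho s\ge1/(2g^2k)$, the substitution would raise the logarithm of the score by at least
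$$\ln\frac s{k^2}-k\ln(2g^2k)\ge z-O(\ln z)-\frac z{\ln z}\Big(\ln z-\tfrac13\ln\ln z+\ln2\Big).$$
This is positive for large $m$, contradicting optimality.

Hence $\hat X$ contains a special word lying within distance $2k$ of $i$, and all $k$ of its letters are wrong. Exposed positions are more than $4k$ apart, so these words are distinct. Thus $A(M)\ge(1-o(1))k$. ∎

PROOF OF LEMMA 4.4. Put $\lambda=\ell\nu$ and $T'=T+n\ell$. The hypothesis says that $\ell\lambda^k\to0$. So $\lambda\to0$, and eventually $\ell\le\lambda^{-k}$. Let $E_{jf}$ be the expected number of bursts of type $(j,f)$.

Identify $\Sigma$ with $\mathbb Z_m$. Fix a set $S$ with $\min S>\ell$, a subset $F\subseteq S$ of size $f$, and a vector $\delta$ with support $S$. By (8), the probability that $S$ is a burst with uncorrupted part $F$ and $X^S=X+\delta$ is at most
$$\sum_{q,x,y}w(q,x+\delta,y)\,\mathrm I_{\{y=x\text{ on }F\}}=\Big(\frac\nu{m-1}\Big)^f.$$
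When $\min S\le\ell$, summing over both starting states costs an extra factor $n$. Given $\min S$, there are at most $\ell^{j+f-1}2^{j+f}(m-1)^{j+f}$ choices of $(S,F,\delta)$. Therefore
$$E_{jf}\le\nu T'\,\lambda^{-1}(2m\ell)^j(2\lambda)^f.\tag{9}$$

We bound $\sum(j+f)E_{jf}/(\nu T')$ over four ranges.

- For $j=0$ and $f\ge2$, (9) gives $O(\lambda)$.
- For $j=1$ and $f\ge k+1$, (9) gives $O(\ell\lambda^k)$.
- For $j\ge2$ and $f>(2k+2)j$, we have $\lambda^{-1}\ell^j\lambda^f\le\lambda^{f/2}$. So (9) gives at most $\sum_{f\ge1}2f^2(4m\sqrt\lambda)^f=o(1)$.
- For $j\ge2$ and $f\le(2k+2)j$, put $c=2k+3$. The burst has size at most $cj$, and its first corrupted position is followed by $j-1$ others within distance $cj\ell$. For a given $j$, the expected number of such bursts is at most $\nu T(cj\lambda)^{j-1}/(j-1)!\le\nu Te^j(c\lambda)^{j-1}$. This range contributes at most $\sum_{j\ge2}cje^j(c\lambda)^{j-1}=O(\lambda)$.

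These ranges cover all the types in question. ∎
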